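# Multiresolution Decomposition at an Arbitrary Real Ratio: The Quasi-Periodic Wavelet Representation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mallat's theorem turns a dyadic multiresolution analysis into an orthonormal wavelet basis. It extends to rational ratios between consecutive resolutions, but is known to fail for well localized wavelets at irrational ratios. We show that it holds at every real ratio $r>1$ once the shape of the wavelet may depend periodically on its position. For every bounded orthonormal scaling function which is $O(|x|^{-s})$, $s>1$, the detail space has an orthonormal basis $\Psi(x-kb,kb)$, $k\in\mathbf Z$, $b=1/(r-1)$, where $\Psi$ has the same decay and is a trigonometric polynomial in its second variable. For irrational $r$, no arrangement of translates of finitely many integrable functions gives such a basis. We also prove that these scaling functions are band-limited whenever $r$ is not an integer.

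In dimension $d$ we treat every real expansive matrix $A$ and every finite set of bounded orthonormal scaling functions with decay of order $s>d$. The detail space has an orthonormal basis made of localized wavelet families, each centered on a lattice and having a quasi-periodic shape. The least possible number of families is exactly $\max(1,\nu)$, where $\nu=d-\dim_{\mathbf Q}(\mathbf Q^d\cap A^T\mathbf Q^d)$.

## 1. Introduction

The structures of a scene have no reason to differ in size by powers of two. A zoom lens, a rotation of the camera or a musical scale imposes its own ratio between resolutions, and this ratio is seldom rational. We would like to keep, at such a ratio, the main property of the wavelet representation: the information gained from one resolution to the next is coded without redundancy by localized orthonormal functions. Mallat [12] proved this property for the ratio 2, and announced that his model extends to rational ratios.

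Auscher [1] carried out the rational extension. At the ratio $p/q$ he needs $p-q$ wavelets, and for $q>1$ the scaling function can have neither compact support nor exponential decay. Irrational ratios meet an obstruction. Lemarié-Rieusset [11] showed that they admit no well localized multiresolution wavelets. After work of Chui and Shi [6], Bownik [4] removed the multiresolution hypothesis, which answered a question of Daubechies [8]. In $d$ dimensions, Bownik [5] constructed band-limited Schwartz scaling functions for *every* real expansive matrix, and Schwartz wavelets for every rational one. He also proved that smooth band-limited multiresolution wavelets force the matrix to be rational. For a non-rational matrix we thus have good approximation spaces, but the usual model cannot describe their details.

One way around the obstruction is to let the wavelet change with its position. Such changes occur in Blu's rational filter banks [3]. Toda and Zhang [16, 15] used them to build particular one-dimensional bases of Meyer type for any real ratio.

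In this paper we will prove that this works for every multiresolution analysis with polynomially localized scaling functions, in every dimension and for every real expansive matrix. We will first study the scaling functions and their filters on the line. We will then show that one wavelet with a periodic shape parameter describes the details, and that the parameter is necessary at irrational ratios. Finally we will find the exact number of wavelets with quasi-periodic shape needed in $d$ dimensions. Complete proofs are given in the appendices.

## 2. Scaling transform at a real ratio

### 2.1. The model

Functions are complex valued. We write $e(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$. A function on $\mathbf R^d$ is *localized of order $s$* if $|f(x)|\le C(1+|x|)^{-s}$. We always suppose $s>d$.

Let $r>1$, and let $V_j$ be the closed span of the functions $r^{j/2}\phi(r^jx-n)$, $n\in\mathbf Z$. We call $\phi$ a *scaling function of ratio $r$* if its integer translates are orthonormal and the $V_j$ increase, have dense union and have zero intersection. Orthonormality means that

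$$\sum_n|\hat\phi(\xi+n)|^2=1\quad\text{a.e.}\tag{1}$$

If $\hat f$ vanishes outside an interval of length less than $r^j$, Parseval's formula gives

$$\|P_{V_j}f\|^2=\int|\hat f(\xi)|^2\,|\hat\phi(r^{-j}\xi)|^2\,d\xi.\tag{2}$$

For continuous $\hat\phi$, density is therefore equivalent to $|\hat\phi(0)|=1$.

Put $\Omega=\{\xi:\hat\phi(\xi)\ne0\}$. We say that $\phi$ is *regular* if $\hat\phi$ is continuous and every set $\xi+\mathbf Z$ meets $\Omega$. A localized scaling function is regular. Indeed, if $\xi+\mathbf Z$ missed $\Omega$, then $\sum_k\phi(x+k)e(-k\xi)$ would vanish a.e., whereas its integral against $\overline\phi$ is 1.

**Theorem 1**

*Let $\phi$ be a regular scaling function whose ratio $r$ is not an integer. Then $\hat\phi$ has compact support and $|\hat\phi|=1$ near the origin. If $r$ is irrational, then $|\hat\phi(\xi/r)|=1$ for every $\xi\in\Omega$.*

The proof is in appendix 1. This strengthens Auscher's exclusion of exponential decay: at a non-integer ratio, polynomial decay of any order $s>1$ already forces a bounded spectrum.

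### 2.2. Characterization of the filters

A *cell* is a finite union of bounded intervals $[a,a')$ whose integer translates partition $\mathbf R$.

**Theorem 2**

*Let $r>1$. Let $H$ be continuous and 1-periodic, with $|H(\xi)-1|\le C|\xi|^\delta$ for some $\delta>0$. The product*

$$\hat\phi(\xi)=\prod_{j\ge1}H(r^{-j}\xi)\tag{3}$$

*defines a regular scaling function of ratio $r$ if and only if there is a cell $K$, with $0$ in its interior, such that:*

(a) *$H(r^{-j}\xi)\neq0$ for $\xi\in\overline K$ and $j\ge1$;*

(b) *$\sum_n(|H|^2\mathbf 1_K)(\xi+n/r)=1$ a.e.;*

(c) *if $\xi\in K$, $H(\xi)\ne0$, $n\in\mathbf Z$ and $rn\notin\mathbf Z$, then $H(r^{-j}(\xi+n))=0$ for some $j\ge1$.*

Appendix 2 adapts the argument of Cohen [7]. For $r=2$, (b) is the quadrature relation and (c) is empty. Condition (a) is then Cohen's, and $K=[-\frac12,\frac12)$ gives Mallat's sufficient condition. For the other ratios, (c) removes the aliasing between two incompatible sampling grids.

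## 3. The wavelet representation at a real ratio

### 3.1. Modeling the details

Let $O_j$ be the orthogonal complement of $V_j$ in $V_{j+1}$. Since $V_0$ and $V_1$ use $1$ and $r$ samples per unit length, the natural spacing in $O_0$ is $b=1/(r-1)$.

**Theorem 3**

*Let $r>1$ be real, and let $\phi$ be a scaling function of ratio $r$, localized of order $s>1$. There are finitely many functions $\psi_m$, localized of order $s$, such that if*

$$\Psi(x,t)=\sum_m e(mt)\,\psi_m(x),\tag{4}$$

*then $\big(\Psi(x-kb,\,kb)\big)_{k\in\mathbf Z}$ is an orthonormal basis of $O_0$. Consequently $\big(r^{j/2}\Psi(r^jx-kb,\,kb)\big)_{(j,k)\in\mathbf Z^2}$ is an orthonormal basis of $\mathbf L^2(\mathbf R)$.*

Appendices 3 and 4 give the proof. The shape of a wavelet depends only on the position of its center modulo 1. For $r=2$ this position is always zero and we recover a single wavelet, as in Mallat's theorem. For $r=p/q$ it takes $p-q$ values, as in Auscher's. For irrational $r$ it runs through a dense subset of the circle, but the shapes stay in a space of finite dimension.

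The known obstruction concerns wavelets translated on a lattice, and one could hope to avoid it with irregular positions. The next theorem, proved in appendix 5, rules this out.

**Theorem 4**

*Let $\phi$ be a regular scaling function of irrational ratio. There are no functions $\psi_1,\dots,\psi_n\in\mathbf L^1\cap\mathbf L^2$ and sets $\Lambda_1,\dots,\Lambda_n\subset\mathbf R$ for which the $\psi_i(x-\lambda)$, $\lambda\in\Lambda_i$, form an orthonormal basis of $O_0$.*

### 3.2. The pyramid algorithm

Let $S_j$ and $D_j$ be the coefficients of a signal in our bases of $V_j$ and $O_j$. Let $h(z)$ and $g(z,t)$ be the inner products of $\phi(x)$ and $\Psi(x,t)$ with $\sqrt r\,\phi(r(x-z))$. Both are $O(|z|^{-s})$. Expanding in the basis of $V_{j+1}$ gives

$$S_j(n)=\sum_l\overline{h(l/r-n)}\,S_{j+1}(l),\qquad D_j(k)=\sum_l\overline{g(l/r-kb,kb)}\,S_{j+1}(l).$$

This change of basis is unitary, so

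$$S_{j+1}(l)=\sum_nh(l/r-n)\,S_j(n)+\sum_kg(l/r-kb,kb)\,D_j(k).$$

The same two filters serve at all levels, and the total sampling rate is conserved.

## 4. Extension to $d$ dimensions

Let $A$ be a real $d\times d$ matrix which is *expansive*: all its eigenvalues have modulus greater than 1. The space $V_j$ now has the orthonormal basis $|\det A|^{j/2}\phi^a(A^jx-n)$, with $n\in\mathbf Z^d$ and $1\le a\le\mu$. The other axioms and the definition of $O_j$ are unchanged. We allow the order $s=\infty$, which means every finite order.

A *quasi-periodic family of order $s$ with $n$ generators* is a family

$$\Psi_i(x-\lambda,\ \theta\lambda),\qquad \lambda\in\Lambda_i,\quad 1\le i\le n.$$

Here the $\Lambda_i$ are full lattices and $\theta:\mathbf R^d\to\mathbf R^N$ is linear. Each map $t\mapsto\Psi_i(\cdot,t)$ is $\mathbf Z^N$-periodic and continuous into $\mathbf L^2$, and its values are uniformly localized of order $s$. We measure the irrationality of $A$ by

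$$\nu=d-\dim_{\mathbf Q}\big(\mathbf Q^d\cap A^T\mathbf Q^d\big).$$

It is zero exactly when $A$ is rational.

**Theorem 5**

*Let $A$ be any real expansive matrix, and let the scaling functions $\phi^1,\dots,\phi^\mu$ be localized of order $s$, $d<s\le\infty$.*

(i) *$O_0$ has an orthonormal basis which is a quasi-periodic family of order $s$ with $\max(1,\nu)$ generators. Its normalized dilates by the $A^j$ form an orthonormal basis of $\mathbf L^2(\mathbf R^d)$. If the $\phi^a$ are Schwartz functions, the $\Psi_i(\cdot,t)$ can be taken in a bounded subset of the Schwartz class.*

(ii) *No quasi-periodic family with fewer generators, of any order greater than $d$, is an orthonormal basis of $O_0$.*

Appendices 6 and 7 prove the two parts. We first compare the sampling grids of $V_0$ and $V_1$, and then cancel the grid of $V_0$ from both sides. This plan, and the exterior product used in (ii), are taken from the study of non-commutative tori by Rieffel [14] and Elliott [9]. We give direct proofs, which control the decay and the number of generators. Packer and Rieffel [13] related wavelet filters to projective modules for integer dilations.

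When $A$ is rational, the construction produces only finitely many shapes. It is then an ordinary wavelet basis, with translations in a sublattice of $\mathbf Z^d$ whose index we do not control.

## 5. Applications

By [5, Theorem 1.2], every real expansive matrix has a finite set of scaling functions with smooth, compactly supported Fourier transforms. Theorem 5 therefore gives, *for every real expansive matrix*, an orthonormal basis of band-limited Schwartz wavelets with quasi-periodic shapes.

In the plane, the parabolic scaling $\operatorname{diag}(2,\sqrt2)$ needs one generator. An irrational isotropic zoom needs two. So does a zoom by 2 combined with a rotation, unless the sine and cosine of the angle are both rational. In dimension $d$, an irrational isotropic zoom needs exactly $d$.

## 6. Conclusion

We have extended the passage from localized scaling functions to orthonormal wavelets to all real ratios and all real expansive matrices. The cost is a regular variation of the wavelet with its position. On the line this cost cannot be avoided at irrational ratios, and one periodic parameter is enough. In any dimension, the least number of generators depends only on the matrix, and not on the scaling functions or their number.

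## Appendices

We use Schur's test, Kronecker's density theorem, and the following theorem of Jaffard [10]. *Let a matrix be indexed by points of $\mathbf R^d$, with boundedly many indices in each unit ball. If it is invertible on $\ell^2$ and its entries are $O((1+|x-y|)^{-s})$, $s>d$, then the entries of its inverse satisfy a bound of the same order.*

### Appendix 1

**Proof of theorem 1**

If $f\in V_0$, then $\hat f$ is the product of $\hat\phi$ and a 1-periodic function. Hence

$$\hat f(\xi)\,\hat\phi(\xi+n)=\hat f(\xi+n)\,\hat\phi(\xi).\tag{5}$$

Apply this to $\phi(r^{-j}x)$ and to $\phi(r^{-j}x+1)$, with $j\ge1$. The two identities give $(1-e(r^jn))\,\hat\phi(r^j\xi)\hat\phi(\xi+n)=0$, everywhere by continuity. Thus

$$r^j\xi\in\Omega\ \text{ and }\ \xi+n\in\Omega\quad\Longrightarrow\quad r^jn\in\mathbf Z.\tag{6}$$

By compactness of $\mathbf R/\mathbf Z$, there is an $R$ such that every set $\xi+\mathbf Z$ meets $\Omega\cap[-R,R]$.

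Let $r$ be irrational and $r\xi\in\Omega$. By (6), $\xi$ is the only point of $\xi+\mathbf Z$ which can lie in $\Omega$. So $|\xi|\le R$, and $\Omega$ is bounded. The sum (1) is then continuous and equals 1 everywhere, which gives $|\hat\phi(\xi)|=1$. This applies near the origin since $0\in\Omega$.

Let $r=p/q$ in lowest terms, with $q\ge2$. The conclusion of (6) is that $q^j$ divides $n$. Choose $m\ge1$ with $q^m>(r+1)R$. A point of $\Omega$ of modulus greater than $r^mR$ can be written $r^j\xi$, with $j\ge m$ and $R<|\xi|\le rR$. Take $n$ with $\xi+n\in\Omega\cap[-R,R]$. Then $0<|n|\le(r+1)R<q^j$, which contradicts (6). So $\Omega$ is bounded.

Finally fix $j$ with $q^j>1+\sup_\Omega|\xi|$. For small $\xi$ we have $r^j\xi\in\Omega$, and (6) leaves only the term $n=0$ in (1). ∎

### Appendix 2

**Proof of theorem 2**

The product (3) converges absolutely and locally uniformly. It is continuous, equals 1 at the origin, and vanishes only where a factor does. Thus (a) means $\overline K\subset\Omega$. Condition (c) means that $H(\xi)\hat\phi(\xi+n)=0$ when $\xi\in K$ and $rn\notin\mathbf Z$.

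Suppose that (c) holds. Let $f$ vanish outside $\Omega$ and satisfy $\sum_n|f(\xi+n)|^2=1$ a.e. Define $\tilde f(r\xi)=H(\xi)f(\xi)$, which also vanishes outside $\Omega$. For $k\in\mathbf Z$, cutting $\mathbf R$ into the sets $K+n$ gives

$$\int|\tilde f|^2e(k\xi)\,d\xi=r\int_K|H(\xi)|^2\sum_n|f(\xi+n)|^2e(kr(\xi+n))\,d\xi=r\int_K|H(\xi)|^2e(kr\xi)\,d\xi.\tag{7}$$

The last expression equals $\delta_{k0}$ for all $k$ if and only if (b) holds.

Let $\phi$ be a regular scaling function. Cut the circle into small arcs, one of them centered at 0, and lift their closures into $\Omega$, keeping the arc at 0 in place. This gives a cell satisfying (a). Then (6) gives (c), and (7) with $f=\tilde f=\hat\phi$ gives (b).

Conversely assume (a), (b) and (c). Put $f_0=\mathbf 1_K$ and $f_{m+1}=\tilde f_m$. By (7) and induction, $\int|f_m|^2e(k\xi)\,d\xi=\delta_{k0}$. Moreover $f_m\to\hat\phi$ pointwise, and $|f_m|\le|\hat\phi|/\min_{\overline K}|\hat\phi|$. Fatou's lemma gives $\hat\phi\in\mathbf L^2$, and dominated convergence gives orthonormality.

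Let $H_k$ be 1-periodic and equal to $e(-kr\xi)H(\xi)$ on $K$. By (c), $H_k(\xi)\hat\phi(\xi)=e(-kr\xi)\hat\phi(r\xi)$, so $V_{-1}\subset V_0$. Density follows from (2). If $f$ is supported in $[-R,R]$, the Cauchy–Schwarz inequality gives

$$\|P_{V_j}f\|^2\le\|f\|^2\sum_n\int_{|x-n|\le r^jR}|\phi|^2 .$$

This tends to 0 as $j\to-\infty$, so the intersection is zero. Regularity follows from (a). ∎

### Appendix 3

**Adding two sampling rates**

We use the smooth folding of Coifman and Meyer [2]. Fix a small $\varepsilon>0$. Take smooth functions $\kappa_\pm\ge0$ with $\kappa_+^2+\kappa_-^2=1$, such that $\kappa_+=0$ on $(-\infty,-\varepsilon/2]$ and $\kappa_+=1$ on $[\varepsilon/2,\infty)$. For $J=[y',y)$ put $g_J(\xi)=\kappa_+(\xi-y')\kappa_-(\xi-y)$. The *window* at a point is its $\varepsilon$-neighborhood.

Fix $\gamma_2,\dots,\gamma_d\in\mathbf R^d$, and put $\ell(\xi)=\det(\xi,\gamma_2,\dots,\gamma_d)$. If $\ell(\gamma)>0$, let $\mathcal H_\gamma$ be the space of functions with periods $\gamma,\gamma_2,\dots,\gamma_d$, with the $\mathbf L^2$ norm on a fundamental domain. For $d=1$ this is simply the space of $\gamma$-periodic functions.

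Suppose $\alpha=\ell(\gamma)>0$ and $\alpha'=\ell(\gamma')>0$. Let $\zeta$ be smooth and unimodular, equal to $1$ on the window at $\alpha$ and to $-1$ on the window at $\alpha+\alpha'$. For $m\in\mathcal H_{\gamma+\gamma'}$ set

$$m_1(\xi)=\sum_n\big(g_{[0,\alpha)}(\ell)\,m\big)(\xi+n\gamma),\qquad m_2(\xi)=\sum_n\big((\zeta g_{[\alpha,\alpha+\alpha')})(\ell)\,m\big)(\xi+n\gamma').\tag{8}$$

**Lemma 1.** *The map $m\mapsto(m_1,m_2)$ is unitary from $\mathcal H_{\gamma+\gamma'}$ onto $\mathcal H_\gamma\oplus\mathcal H_{\gamma'}$. In the Fourier bases $e(-y\cdot\xi)$, suitably normalized, the entries of each of its two blocks are the values of a Schwartz function at $x-y$.*

*Proof.* For $|\ell(\xi)|<\varepsilon$, with $\kappa_\pm$ evaluated at $\ell(\xi)$,

$$m_1(\xi)=\kappa_+m(\xi)+\kappa_-m(\xi+\gamma),\qquad m_2(\xi+\gamma)=-\kappa_-m(\xi)+\kappa_+m(\xi+\gamma).$$

This is a rotation. We have $m_1=m$ where $\varepsilon\le\ell\le\alpha-\varepsilon$, and $m_2=\zeta(\ell)m$ where $\alpha+\varepsilon\le\ell\le\alpha+\alpha'-\varepsilon$. Hence the map is unitary.

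An entry is a constant times $\int g(\ell(\xi))\,e((x-y)\cdot\xi)\,d\xi$, where $g\in C_c^\infty$ and $\xi$ is taken modulo $\gamma_2,\dots,\gamma_d$. It vanishes unless all the integers $(x-y)\cdot\gamma_j$, $j\ge2$, are zero. In that case it is a Schwartz function of $(x-y)\cdot\gamma$. Multiplying this function by bumps in the variables $(x-y)\cdot\gamma_j$ proves the claim. ∎

### Appendix 4

**Proof of theorem 3**

Let $\mathcal A$ be the set of functions whose product with any $C_c^\infty$ function is the Fourier transform of a function localized of order $s$. Since $s>1$, it is an algebra. It contains $\hat\phi$ and the smooth functions, and it is stable under conjugation and affine changes of variable. Membership is a local property.

The periodic elements of $\mathcal A$ are those with Fourier coefficients $O(|n|^{-s})$. Jaffard's theorem for convolution matrices shows that they admit the holomorphic functional calculus. After cutting off and periodizing, we may thus take local inverses, square roots and logarithms of non-vanishing elements of $\mathcal A$.

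*Rational ratios.* Let $r=p/q$ in lowest terms. Under translations by $q\mathbf Z$, the bases of $V_0$ and $V_1$ have $q$ and $p$ generators. The inclusion $V_0\subset V_1$ is therefore a periodic $p\times q$ matrix with orthonormal columns and entries in $\mathcal A$.

The orthogonal complement of these columns is a complex vector bundle on a circle, so it has a continuous frame. Approximate this frame by trigonometric polynomials, project back on the bundle and apply the Gram–Schmidt process. We obtain $p-q$ further columns with entries in $\mathcal A$. They define functions $\chi_0,\dots,\chi_{p-q-1}$, localized of order $s$, whose translates by $q\mathbf Z$ form an orthonormal basis of $O_0$.

The numbers $kb=kq/(p-q)$, $0\le k<p-q$, are distinct modulo 1. Trigonometric interpolation gives a function (4) with $\Psi(x,kb)=\chi_k(x+kb)$ for these $k$. Adding $p-q$ to $k$ adds $q$ to $kb$, so this function has the required property.

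*Irrational ratios.* Put $\Gamma=\mathbf Z+r\mathbf Z$. Call an operator *elementary* if it has the form $\sum_{\gamma\in\Gamma}a_\gamma(\xi)f(\xi+\gamma)$, where $a_\gamma\in\mathcal A$ and only finitely many $a_\gamma$ are non-zero on each bounded set. Compositions of elementary operators are elementary.

It suffices to find an elementary unitary map from $\mathcal H_{r-1}$ onto $\widehat{O_0}$. Indeed, by theorem 1 we may multiply it by a smooth cutoff, so that the sum is finite and the $a_\gamma$ have compact support. For $\gamma=-m+n(r-1)$ we have $e(-kb\gamma)=e(mkb)$. The orthonormal basis $\sqrt b\,e(-kb\xi)$ is therefore sent to the Fourier transforms of the $\Psi(x-kb,kb)$, with $\hat\psi_m=\sqrt b\sum_na_{-m+n(r-1)}$.

*Step 1: reduction to a model.* For $i=0,1$ put $\Phi_i(\xi)=\hat\phi(\xi/r^i)$, so that $\widehat{V_i}=\Phi_i\mathcal H_{r^i}$. Choose a cell $K$ with $\overline K\subset\Omega$, and put $K_i=r^iK$ and $\Omega_1=\{|\Phi_1|=1\}$.

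If $|\hat\phi(\xi)|=1$, no other point of $\xi+\mathbf Z$ lies in $\overline K$, so $\xi$ is interior to $K$. With theorem 1 this gives

$$\overline{K_0}\subset\Omega\subset\Omega_1\subset\operatorname{int}K_1.$$

Each right endpoint $y$ of a component of $K_i$ is congruent modulo $r^i$ to exactly one left endpoint $y^+$. Let $g_i$ be the sum of the $g_J$ over the components of $K_i$. We take $\varepsilon$ so small that the closed windows are disjoint, that only those at paired endpoints of $K_i$ overlap modulo $r^i$, and that $\Phi_i\neq0$ on the closed windows of $K_i$. Then $\sum_ng_i(\xi+r^in)^2=1$. Put

$$\eta_i=g_i\,\Phi_i/|\Phi_i|\in\mathcal A,\qquad W_i=\eta_i\mathcal H_{r^i}.$$

On each fiber $\xi+r^i\mathbf Z$, the restrictions $v$ of $\eta_i$ and $w$ of $\Phi_i$ are unit vectors, and $\langle v,w\rangle>0$. Write $R_z=I-2zz^*/|z|^2$. The unitary map $R_{v+w}R_v$ sends $v$ to $w$, and it is the identity if $v=w$. Acting on all fibers, it defines an elementary unitary operator $U_i$ with $U_iW_i=\widehat{V_i}$.

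On a fiber of $r\mathbf Z$ through a point of $\Omega_1$, the vectors $v$ and $w$ are equal and supported at that point. Hence $\mathbf L^2(\Omega_1)\subset W_1\cap\widehat{V_1}$, and $U_1$ is the identity on $\mathbf L^2(\Omega_1)$, which contains $W_0$. The operators $U_0^{\pm1}-I$ have their range in $\mathbf L^2(\Omega)\subset\widehat{V_1}$, so $U_0$ preserves $\widehat{V_1}$. Consequently

$$U_0U_1(W_1\ominus W_0)=\widehat{O_0}.$$

*Step 2: the model is a union of circles.* The space $W_i$ consists of the $f\in\mathbf L^2$ which vanish outside $K_i$ and its windows and satisfy the following condition. At each right endpoint $y$ and for $|h|<\varepsilon$, the values of $f|\Phi_i|/\Phi_i$ at $(y+h,\ y^++h)$ are proportional to $(\kappa_-(h),\kappa_+(h))$.

Choose a unimodular $u\in\mathcal A$ equal to $\Phi_i/|\Phi_i|$ on the windows of $K_i$, except that we reverse its sign on the windows at the right endpoints of $K_0$. Such a $u$ is obtained by gluing local arguments with cutoffs.

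Let $X=K_1\setminus K_0$. A left endpoint of $K_0$ is a right endpoint of $X$, and a right endpoint of $K_0$ is a left endpoint of $X$. The two pairings thus match each right endpoint $y$ of $X$ with a left endpoint $y'\in y+\Gamma$. Taking orthogonal complements in the windows of $K_0$, we find that $f\in W_1\ominus W_0$ exactly when:

- $f$ vanishes outside $X$ and its windows;
- for each matched pair, the values of $f/u$ at $(y+h,\ y'+h)$ are proportional to $(\kappa_-(h),\kappa_+(h))$.

The matching arranges the components of $X$ in cycles. For a cycle $J_1,\dots,J_n$, there are $\gamma_i\in\Gamma$ such that the intervals $J_i+\gamma_i$ lie end to end, and their total length $\beta$ belongs to $\Gamma$. The elementary map

$$m\longmapsto u(\xi)\sum_ig_{J_i}(\xi)\,m(\xi+\gamma_i)$$

is unitary from $\mathcal H_\beta$ onto the part of $W_1\ominus W_0$ carried by this cycle and its windows.

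*Step 3: merging the circles.* The lengths $\beta$ add up to $|X|=r-1$. Repeated use of (8) gives an elementary unitary map from $\mathcal H_{r-1}$ onto the direct sum of the $\mathcal H_\beta$. We compose it with the maps of step 2 and with $U_0U_1$.

The last assertion of the theorem follows from $\mathbf L^2=\bigoplus O_j$. ∎

### Appendix 5

**Proof of theorem 4**

Suppose that such a basis exists, with all $\Lambda_i$ non-empty. The $\hat\psi_i$ are continuous and, by theorem 1, compactly supported. Each $\Lambda_i$ is uniformly separated, because translation is continuous in $\mathbf L^2$. Call $i$ *heavy* if $\Lambda_i$ has positive upper density. Put $\Delta(\xi)=|\hat\phi(\xi/r)|^2-|\hat\phi(\xi)|^2$.

Let $\hat f$ be supported in an interval of length less than 1, and put $h_i(t)=|\langle f(\cdot-t),\psi_i\rangle|^2$. Then $\int h_i=\int|\hat f\hat\psi_i|^2$. By (2), for every $t$,

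$$\int|\hat f|^2\Delta=\sum_i\sum_{\lambda\in\Lambda_i}h_i(t-\lambda).$$

Average over $|t|\le T$. The $i$-th term is at most $C\int h_i$, and by dominated convergence it tends to zero if $i$ is not heavy. Since $f$ is arbitrary,

$$\Delta\le C\sum_{i\ \rm heavy}|\hat\psi_i|^2.\tag{9}$$

At each $\xi$, either $\hat\phi(\xi)=0$ or $|\hat\phi(\xi/r)|=1$. The continuous function $\sigma(\xi)=|\hat\phi(\xi/r)|^2+|\hat\phi(\xi)|^2$ goes from 2 at the origin to 0 at infinity, and $\Delta=\min(\sigma,2-\sigma)$. So there is an interval $[\xi_1,\xi_2]$ on which $\Delta\ge\frac12$, with $|\hat\phi(\xi_1)|^2=|\hat\phi(\xi_2/r)|^2=\frac12$.

By (9) and connectedness, there is a chain of heavy indices $i_1,\dots,i_m$ such that $\hat\psi_{i_1}(\xi_1)\ne0$, $\hat\psi_{i_m}(\xi_2)\ne0$, and consecutive functions have $\hat\psi_{i_k}\hat\psi_{i_{k+1}}\not\equiv0$. We may suppose the indices distinct.

If $\hat f_1\hat f_2$ is compactly supported and not zero, then $t\mapsto\langle f_1(\cdot-t),f_2\rangle$ is a non-zero entire function of exponential type. By Jensen's formula it has $O(T)$ zeros in $[-T,T]$. For the pair $(\psi_{i_1},\phi)$ the zeros include $\Lambda_{i_1}+\mathbf Z$. Hence $\Lambda_{i_1}$ is finite modulo 1.

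This property passes from an index $i$ of the chain to the next index $j$. Otherwise we could choose arbitrarily many $\lambda\in\Lambda_j$ for which the sets $\lambda-\Lambda_i$ are disjoint. All these sets consist of zeros for the pair $(\psi_j,\psi_i)$. Since $i$ is heavy, this contradicts the bound $O(T)$.

So $\Lambda_j$ is finite modulo 1 for $j=i_m$. By (1), there is $n\ne0$ with $\hat\phi(\xi_2/r+n)\ne0$. The analogue of (5) for $V_1$ gives, for $\lambda\in\Lambda_j$,

$$0\ne\hat\psi_j(\xi_2)\,\hat\phi(\xi_2/r+n)=e(-\lambda rn)\,\hat\psi_j(\xi_2+rn)\,\hat\phi(\xi_2/r).$$

Thus $e(\lambda rn)$ is constant on $\Lambda_j$. As $r$ is irrational, distinct points of $\Lambda_j$ are distinct modulo 1. Therefore $\Lambda_j$ is finite, although $j$ is heavy. ∎

### Appendix 6

**Proof of theorem 5 (i)**

Fix an $N\times d$ matrix $\theta$ whose rows are independent over $\mathbf Q$ and whose rational span $\Gamma$ contains $\mathbf Q^d+A^T\mathbf Q^d$. For a basis $\gamma_1,\dots,\gamma_d$ of $\mathbf R^d$ taken in $\Gamma$, the lattice

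$$[\gamma_1,\dots,\gamma_d]=\{y:\gamma_i\cdot y\in\mathbf Z\text{ for all }i\}$$

is called *admissible*. It can be written $\{y:M\theta y\in\mathbf Z^d\}$ with $M$ rational, and its density is $|\det M\theta|$. The lattices $\mathbf Z^d$ and $A^{-1}\mathbf Z^d$ are admissible, and so is every finite-index sublattice of an admissible lattice. The map $\pi=(M\theta)^{-1}M$ satisfies $\pi\theta=I$. It sends $L\mathbf Z^N$ into the lattice whenever $LM$ is integral.

A *grid* is a finite disjoint union of labeled cosets of admissible lattices. A *filter* from a grid $Y$ to a grid $X$ is a matrix with entries $O((1+|x-y|)^{-s})$ which has, on each pair of cosets, the form

$$T(x,y)=F(x-y,\theta y).$$

Here $F(h,t)$ is continuous, and $L\mathbf Z^N$-periodic in $t$ for some integer $L$. By truncating its modulus, we may impose on $F$ any continuous bound in $h$ satisfied by the entries. In particular we may give $F$ the decay of the entries. Filters are bounded on $\ell^2$ by Schur's test. We write $X\sim Y$ if there is a unitary filter between $X$ and $Y$.

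**Lemma 2.** *Sums, adjoints and products of filters are filters. Splitting a coset into cosets of a sublattice does not change the class of filters. If $T$ is a filter from $X$ to $X$ with $\|T\|<1$, then $(I-T)^{-1}$ is a filter.*

*Proof.* The adjoint has kernel $\overline{F(-h,t+\theta h)}$. In a product, an intermediate coset $a+\Lambda$ contributes the kernel

$$\sum_{h'\in a+\Lambda-\pi t}F_1(h-h',t+\theta h')\,F_2(h',t),$$

which is continuous and periodic and has the required decay.

Within a coset, the indicator of a coset of a sublattice $\Lambda'$ can be written $\chi(\pi'\theta y)$, with $\chi$ continuous and $\Lambda'$-periodic. This allows us to assemble the kernels of the pieces, and proves the second claim.

The identity is a filter, with a bump in $h$ as its kernel. The powers $T^n$ have kernels with a common period, and we truncate these at $\|T\|^n$. Their sum converges uniformly. Jaffard's theorem gives the decay. ∎

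A bump in $h$ shows also that a coset is equivalent to its lattice. Two lattices of equal density whose duals have the same rational span split into equally many cosets of a common sublattice, so they are equivalent. In the same way, $m$ copies of $[\gamma_1,\gamma_2,\dots]$ are equivalent to $[m\gamma_1,\gamma_2,\dots]$. Lemma 1 says that

$$[\gamma+\gamma',\gamma_2,\dots]\sim[\gamma,\gamma_2,\dots]\sqcup[\gamma',\gamma_2,\dots]\tag{10}$$

when the two determinants on the right are positive. After reordering, this applies in any position.

**Lemma 3.** *Let $\Lambda$ and $\Lambda'$ be admissible, with densities $\delta>\delta'$. Let $\mathcal F$ and $\mathcal F'$ be the rational spans of their duals, and put $n=\max(1,\,d-\dim_{\mathbf Q}(\mathcal F\cap\mathcal F'))$. Then $\Lambda\sim\Lambda'\sqcup\Lambda_1\sqcup\dots\sqcup\Lambda_n$ for some admissible lattices $\Lambda_i$.*

*Proof.* Choose a basis $a_1,\dots,a_d$ of $\mathcal F'$ with determinant $\delta'$ and with $a_i\in\mathcal F$ for $i>n$. Let $\rho=(\delta/\delta')^{1/n}>1$. Put $b_i=a_i$ for $i>n$, and choose $b_i\in\mathcal F$ very close to $\rho a_i$ for $i\le n$. The determinant of the $b_i$ is a rational multiple of $\delta$, close to $\delta$. Multiplying $b_1$ by a rational number close to 1, we make it equal to $\delta$.

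Then $\Lambda\sim[b_1,\dots,b_d]$ and $\Lambda'\sim[a_1,\dots,a_d]$. For $i\le n$, the determinants of

$$(b_1,\dots,b_{i-1},a_i,a_{i+1},\dots,a_d)\quad\text{and}\quad(b_1,\dots,b_{i-1},b_i-a_i,a_{i+1},\dots,a_d)$$

are close to $\rho^{i-1}\delta'$ and $\rho^{i-1}(\rho-1)\delta'$. Both are positive, so we can apply (10) $n$ times. ∎

**Lemma 4.** *Let $E$ be a coset of $p\mathbf Z^d$, $p$ a positive integer, and let $E^4$ be four copies of $E$. For every filter $v$ from $E$ to $E^4$, there is an isometric filter $w$ from $E$ to $E^4$ with $\|w^*v\|<1$.*

*Proof.* By Schur's test, a cutoff in $h$ gives a filter $v'$ of finite range $R$ with $\|v-v'\|<\frac12$. Partition $E$ into the boxes $y+B$, where $B=p\{0,\dots,n-1\}^d$ and $y$ runs through a coset of $np\mathbf Z^d$. Let $B^+$ be the set of points of $p\mathbf Z^d$ within distance $R$ of $B$, and put $m=|B|$. For large $n$ we have $m\ge N$ and $|B^+|\le2m$, and each point lies in at most $3^d$ of the sets $y+B^+$.

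The rows of $v'$ in the four copies of $y+B$ have their non-zero entries in the columns $y+B^+$. They form a matrix $G(\theta y)$, where $G(t)$ is a continuous periodic function of size $4m\times|B^+|$.

Approximate $G$ by a smooth periodic function and append $m$ zero columns. Add a small constant vector to each column in turn, so that it is independent of the $k<3m$ preceding ones at every $t$. This is possible because the forbidden vectors form the image of a smooth map from $\mathbf T^N\times\mathbf C^k$ to $\mathbf C^{4m}$, and this image has measure zero since $N+2k<8m$.

Now apply the Gram–Schmidt process. The last $m$ columns form a continuous periodic isometry $W(t)$, orthogonal to the perturbed columns of $G$. If the perturbations are small, $\|W^*G\|\le\frac12\,3^{-d/2}$ for all $t$.

Let $w$ be block diagonal, with block $W(\theta y)$ on $y+B$. It is an isometry, and it is a filter by the splitting property of lemma 2. The bound on the overlaps gives $\|w^*v'\|\le\frac12$. Hence $\|w^*v\|<1$. ∎

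**Lemma 5.** *Let $Y$ consist of copies of $\mathbf Z^d$, and let $Q$ be a non-empty grid. Every isometric filter $u$ from $Y$ to $Y\sqcup Q$ extends to a unitary filter of $Y\sqcup Q$.*

*Proof.* We first give a reflection formula. Let $u_1,u_2$ be isometric filters between the same grids, with $\|u_2^*u_1\|<1$. Put $z=u_1-u_2$ and $T=I-u_2^*u_1$. Then $z^*u_1=T$ and $z^*z=T+T^*$. It follows that the filter

$$I-z\,T^{-1}z^*\tag{11}$$

is unitary and carries $u_1$ to $u_2$. It fixes every vector orthogonal to both ranges.

Choose $p$ so that $4p^{-d}$ is less than the density of one coset of $Q$. Split $Y$ into cosets $E_1,\dots,E_n$ of $p\mathbf Z^d$. By lemma 3 there are isometric filters $J_i$ from $E_i^4$ to $Q$.

Suppose that $u$ is already the inclusion on $E_1,\dots,E_{i-1}$, and let $u_i$ be its restriction to $E_i$. Lemma 4, applied to $J_i^*u_i$, gives $w$ with $\|(J_iw)^*u_i\|<1$. One map (11) carries $u_i$ to $J_iw$. The range of $J_iw$ lies in $\ell^2(Q)$, so a second such map carries $J_iw$ to the inclusion of $E_i$. Both maps fix $\ell^2(E_1),\dots,\ell^2(E_{i-1})$.

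After $n$ steps, a unitary filter carries $u$ to the inclusion of $Y$. Its adjoint is the required extension. ∎

We can now build the wavelets. Let $X_0$ and $X_1$ consist of $\mu$ copies of $\mathbf Z^d$ and of $A^{-1}\mathbf Z^d$. They index the bases of $V_0$ and $V_1$. The basis of $V_1$ consists of translates of the functions $\tilde\phi^a(z)=|\det A|^{1/2}\phi^a(Az)$. The inclusion $V_0\subset V_1$ is an isometric filter from $X_0$ to $X_1$, with kernels $\langle\phi^{a'},\tilde\phi^a(\cdot-h)\rangle$.

Replace each of $X_0$ and $X_1$ by a single equivalent lattice, as explained before (10). Lemma 3 gives $X_1\sim X_0\sqcup Q$, where $Q$ consists of $\max(1,\nu)$ lattices $\Lambda_i$. By lemma 5, the inclusion extends to a unitary filter from $X_0\sqcup Q$ to $X_1$. Its columns indexed by $Q$ are the coordinates of an orthonormal basis of $O_0$.

Let $F_{a,i}$ be the kernels of these columns, and let $\pi$ be the map associated with $A^{-1}\mathbf Z^d$. Define

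$$\Psi_i(z,t)=\sum_a\ \sum_{h\in A^{-1}\mathbf Z^d-\pi t}F_{a,i}(h,t)\,\tilde\phi^a(z-h).$$

The basis function indexed by $\lambda\in\Lambda_i$ is $\Psi_i(z-\lambda,\theta\lambda)$. The series is continuous in $t$ with values in $\mathbf L^2$, has a period $L$, and is uniformly localized of order $s$. Rescaling $t$ and $\theta$ by $L$ makes the period 1.

For Schwartz scaling functions, we take $s=\infty$ and differentiate term by term. For rational $A$ we start from $\theta=I$, and then $\theta\Lambda_1$ is finite modulo the periods. ∎

### Appendix 7

**Proof of theorem 5 (ii)**

Suppose that a family with $n$ generators is an orthonormal basis of $O_0$. Let $s>d$ be a finite order valid both for this family and for the $\phi^a$.

Choose a new matrix $\theta$, whose rows form a basis of the rational span of the old rows, of $\mathbf Z^d$, of $A^T\mathbf Z^d$ and of the duals of the $\Lambda_i$. The old matrix is a rational matrix times the new one, and all our lattices are admissible. The change of basis in $V_1=V_0\oplus O_0$ is then a unitary filter $U$ from $Y=X_0\sqcup\Lambda_1\sqcup\dots\sqcup\Lambda_n$ to $X_1$. Its kernels are inner products of localized functions, so they are uniformly continuous.

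Let $M$, $M_0$ and $M_1,\dots,M_n$ be rational matrices describing $A^{-1}\mathbf Z^d$, $\mathbf Z^d$ and the $\Lambda_i$. We choose signs so that $\det M\theta>0$ and $\det M_i\theta>0$. Let $L$ be a common period which clears their denominators.

*Step 1: deformation.* Let $\theta'$ be a real matrix at a small distance $\delta>0$ from $\theta$. Replace $\theta$ by $\theta'$ in the definition of every lattice. On the new grids $X_1'$ and $Y'$, put $U'(x',y')=F(x'-y',\theta'y')$, with the same kernels. We claim that $U'$ is invertible when $\delta$ is small.

Fix $z'\in\mathbf R^d$. By Kronecker's theorem there are $z\in\mathbf R^d$ and $l\in L\mathbf Z^N$ with $|\theta z-\theta'z'-l|\le\delta$. In the lattice described by $M_i$, match $y'$ with the point $y$ such that $M_i\theta y=M_i\theta'y'+M_il$. Do the same for $M$. These matchings are bijections, and

$$|(y-z)-(y'-z')|+|\theta y-\theta'y'-l|\le C\delta\,(1+|y'-z'|).$$

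On any ball of fixed radius about $z'$, the entries of $U'$ are therefore close to the corresponding entries of $U$, uniformly in $z'$.

The kernels decay uniformly and $U$ is unitary. Hence the entries of $U'^*U'-I$ and $U'U'^*-I$ tend uniformly to zero with $\delta$, while remaining $O((1+|x-y|)^{-s})$. By Schur's test their norms tend to zero. This proves the claim.

*Step 2: counting.* Let $Z$ be the inverse of $U'$. The sum of $Z(y,x)U'(x,y)$ over either variable is 1. The numbers of points of $X_1'$ and of $Y'$ in a ball of radius $T$ therefore differ by a sum over the pairs $(x,y)$ with exactly one point in the ball. Each term is $O((1+|x-y|)^{-s})$, so the difference is $o(T^d)$. The two grids thus have the same density:

$$\mu\det M\theta'=\mu\det M_0\theta'+\sum_{i=1}^n\det M_i\theta'.\tag{12}$$

Since $|\det A|>1$, this gives $n\ge1$. The identity (12) is polynomial in $\theta'$, so it holds for all $\theta'$. It is an identity between alternating forms in the $d$ columns of $\theta'$.

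**Lemma 6.** *Let $\omega=\omega_0+\omega_1+\dots+\omega_n$, where each of these forms is an exterior product of $d$ linear forms on $\mathbf R^N$. Suppose that $\omega_0(y)>0$ and all $\omega_i(y)\ge0$ at some $y=(y_1,\dots,y_d)$. Then the spans of the factors of $\omega$ and of $\omega_0$ meet in dimension at least $d-n$.*

*Proof.* We use induction on $n$. The statement is clear if $n=0$, if $n\ge d$, or if every $\omega_i$ is a multiple of $\omega_0$.

In the remaining case we first arrange that $\omega_j(y)=0$ for some $j\ge1$. If all the values are positive, take $\omega_i$ not proportional to $\omega_0$. Take a vector $z$ annihilated by the factors of $\omega_0$, but not by all those of $\omega_i$. By Cramer's rule, for some $k$, replacing $y_k$ by $y_k+\tau z$ changes $\omega_i(y)$ by a non-zero multiple of $\tau$. It leaves $\omega_0(y)$ fixed. Move $\tau$ in the direction which decreases $\omega_i(y)$, until one of the $\omega_j(y)$ first vanishes.

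Some non-zero vector in the span of $y_1,\dots,y_d$ is now annihilated by the factors of $\omega_j$. After a change of basis of determinant 1, this vector is $y_1$. Insert $y_1$ as first argument in every form. The term $\omega_j$ disappears. The others become exterior products of $d-1$ linear forms taken in the spans of their former factors, and the sign conditions hold at $(y_2,\dots,y_d)$. By induction, the intersection has dimension at least $(d-1)-(n-1)$. ∎

Apply lemma 6 to (12), with $y$ the columns of $\theta$. The rational row spaces of $M$ and $M_0$ are the coordinates, in the rows of $\theta$, of $A^T\mathbf Q^d$ and $\mathbf Q^d$. They meet in dimension $d-\nu$, and so do their real spans. Therefore $d-\nu\ge d-n$, and $n\ge\max(1,\nu)$. ∎
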